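\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Learning of Deep Neural Networks\\
from Derivative Data under Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that derivative data change the computational complexity of
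learning neural networks. For ReLU networks of any fixed depth and any width
that satisfy a nondegeneracy condition, we give a polynomial-time algorithm
that learns from passively observed values and gradients, under every input
distribution. It predicts both exactly, outside a set of small probability,
wherever the gradient is nonzero. The condition holds with high probability
after an arbitrarily small random perturbation of the weights with polynomially
many digits. It also holds for every one-hidden-layer network with linearly
independent weights, and for well-conditioned networks of this kind we give a
second algorithm that tolerates Gaussian label noise. Under the Learning with
Errors assumption, even one-hidden-layer networks with orthogonal weights cannot
be learned in polynomial time from values alone, and neither restriction in our
result for deep networks can be dropped.
\end{abstract}

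\section{Introduction}

In Sobolev training \cite{czarnecki}, each example carries the gradient of the
target function as well as its value. Such data are cheap when the target is
itself a deep neural network (DNN), as in distillation and compression
\cite{czarnecki,srinivas}. Yang, Yang and Xiang \cite{yyx} proved that the
derivatives of ReLU networks with width $N$ and depth $L$ have VC-dimension and
pseudo-dimension $O(N^2L^2\log N\log L)$. They concluded that Sobolev training
does not need substantially more samples than ordinary training. Later work
treats higher derivatives \cite{ywyx} and shows that gradient data can improve
the statistical rates of kernel methods \cite{brogat}.

The bounds for networks concern a minimizer of the empirical loss, and do not
say how a good hypothesis can be found. With function values alone this is the
main obstacle: polynomially many samples suffice, but under standard
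cryptographic assumptions polynomial time does not \cite{ks,dsv}. This leads to
two questions: 1) Can DNNs be learned efficiently once the examples include
derivatives? 2) Does any such advantage survive noise in the labels? We study
the first question in the mistake-bound model, which makes no assumption on how
the inputs are generated.

\begin{defi}[Online Sobolev learning]\label{online}
Let $\phi$ be an unknown ReLU network with $L$ hidden layers. In each round the
learner receives an input $x$, predicts $(\phi(x),\nabla\phi(x))$, and is then
shown this pair. The inputs may be chosen by an adversary who knows $\phi$. An
input is \emph{live} if $L=1$ or $\nabla\phi(x)\ne0$. A \emph{mistake} is a
round in which the input is live and the prediction is not exactly correct.
\end{defi}

Known polynomial-time algorithms for networks of growing width either restrict
the input distribution or choose their own inputs. One-hidden-layer networks
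with linearly independent weights can be learned from Gaussian examples
\cite{glm,bjw}, while the distribution-free algorithm of \cite{gkkt} takes time
exponential in the inverse accuracy. The closest earlier result is that of
Milli, Schmidt, Dragan and Hardt \cite{milli}, who recover a one-hidden-layer
network with linearly independent weights from adaptive gradient queries. With
adaptive value queries, there are guarantees for one hidden layer \cite{ckm} and
for two hidden layers under general-position conditions \cite{dg}, and there are
practical attacks on deeper networks \cite{cjm}. Query methods locate the kinks
of the network by searching along lines. A passive learner cannot do this. It
may never see two inputs in adjacent linear regions, and its data may not
determine the weights. Our algorithms do not attempt to recover the weights.

Our results have two parts. The first concerns deep networks and exact labels.
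It uses a nondegeneracy condition (Definition \ref{nondeg}), which says that the
contributions of the paths through the network satisfy no integer relation with
small coefficients.

\begin{thm}\label{deep}
There is a deterministic algorithm with the following property. Given
$d,N,L,B$, for every nondegenerate $B$-bit ReLU network on $\R^d$ with width at
most $N$ and depth $L$, and for every sequence of $B$-bit inputs, both the total
number of mistakes and the running time per round are at most
\[\poly\bigl(d,B,(N+1)^L\bigr).\]
\end{thm}

The condition covers all one-hidden-layer networks with linearly independent
weights. At any fixed depth, it also covers almost all networks whose weights
have a sufficiently large polynomial number of digits (Proposition
\ref{generic}). Theorem \ref{deep} implies learning from random examples under
every distribution, with a ReLU network as the hypothesis (Corollary \ref{pac}).

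The second part shows that the advantage of derivatives does not depend on exact
arithmetic.

\begin{thm}\label{noisy}
Let $R\ge1$ and $\phi(x)=c+\sum_{i=1}^Na_i\sigma(w_i\cdot x+b_i)$, where
$\sigma$ is the ReLU, $N\le d$, all parameters lie in $[-R,R]$, and the $N$
singular values of the matrix with rows $w_i$ are at least $1/R$. Let $x$ have
any distribution on $[-R,R]^d$. Suppose that we observe independent samples of
$(x,\phi(x),\nabla\phi(x))$, with independent $\mathcal N(0,\nu^2)$ noise added
to each of the $d+1$ labels, where $\nu\le R$ is known. There is an algorithm
that uses $\poly(d,R,1/\varepsilon,1/\delta)$ samples and time and, with
probability at least $1-\delta$, returns a polynomial-time computable function
$h$ with
\[\E_x|h(x)-\phi(x)|^2\le\varepsilon.\]
\end{thm}

The contributions of the paper are as follows.

$\bullet$ We give, to our knowledge, the first polynomial-time distribution-free
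algorithm for generic ReLU networks of fixed depth and arbitrary width from
passive derivative data.

$\bullet$ Under a standard cryptographic assumption, we prove a superpolynomial
gap in running time between learning with and without gradients. The gap holds
for both exact and noisy labels (Theorems \ref{deep}, \ref{noisy} and
\ref{hard}(i)).

$\bullet$ Under the same assumption, we show that Theorem \ref{deep} fails if
either nondegeneracy or the restriction to live inputs is removed (Theorem
\ref{hard}(ii),(iii)).

\section{Preliminaries}

\subsection{Neural networks}

We use the following notation.

\textbf{1}. Write $\sigma(z)=\max\{0,z\}$, $[n]=\{1,\dots,n\}$ and
$\bar x=(1,x)\in\R^{d+1}$. The coordinates of $\bar x$ are indexed by
$0,\dots,d$. An unmarked norm is the Euclidean or Frobenius norm.

\textbf{2}. A ReLU network of depth $L$ and width at most $N$ has hidden layers
of sizes $N_1,\dots,N_L\le N$ and is given by
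\[z_1=W_1x+b_1,\qquad z_\ell=W_\ell\,\sigma(z_{\ell-1})+b_\ell\quad(2\le\ell\le L+1),
\qquad\phi(x)=z_{L+1}\in\R.\]

\textbf{3}. The activation of neuron $i$ in layer $\ell$ is
$s_{\ell,i}=1[z_{\ell,i}>0]$. As in \cite{yyx}, $\nabla\phi$ is computed by the
chain rule with $\sigma'(0)=0$. If a hidden layer has no active neuron, then
$\nabla\phi(x)=0$. Hence at a live input each of the layers $2,\dots,L$ has an
active neuron.

\textbf{4}. A $B$-bit number is an integer multiple of $2^{-B}$ in $[-2^B,2^B]$.
A network or an input is $B$-bit if all of its entries are. We put
\[\gamma=2^{-B(L+1)},\qquad P=(N+1)^L.\]

\textbf{5}. We record a label as the vector
\[y(x)=\bigl(\phi(x)-x\cdot\nabla\phi(x),\ \nabla\phi(x)\bigr)\in\R^{d+1},\]
so that $\phi(x)=\bar x\cdot y(x)$. Given $x$, it is equivalent to the pair in
Definition \ref{online}.

\subsection{Paths}

For $\ell\in[L]$, let $\cP_\ell=[N_\ell]\times\dots\times[N_L]$ be the set of
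paths from layer $\ell$ to the output. Let $\cP_{L+1}=\{\varnothing\}$ and
$\cP=\bigcup_{\ell=1}^{L+1}\cP_\ell$, so that $|\cP|\le P$. A path
$p\in\cP_\ell$ with $\ell\le L$ is written $p=(i,p')$, where
$p'\in\cP_{\ell+1}$ is its \emph{parent}. The \emph{path activation}
$t(x)\in\{0,1\}^{\cP}$ is defined by
\[t_\varnothing=1,\qquad t_{(i,p')}=s_{\ell,i}\,t_{p'}.\]
Put $\beta_{1,i}=(b_{1,i},(W_1)_{i,\cdot})\in\R^{d+1}$, and
$\beta_{\ell,i}=(b_{\ell,i},0)$ for $\ell\ge2$. Define
$v_\varnothing=(b_{L+1},0)$ and
\[v_p=(W_{L+1})_{1,i_L}(W_L)_{i_L,i_{L-1}}\cdots(W_{\ell+1})_{i_{\ell+1},i_\ell}\,
\beta_{\ell,i_\ell}\qquad\text{for }p=(i_\ell,\dots,i_L).\]
Substituting $\sigma(z_{\ell,i})=s_{\ell,i}z_{\ell,i}$ in the network and
expanding gives
\begin{equation}\label{expand}
y(x)=\sum_{p\in\cP}t_p(x)\,v_p.
\end{equation}
For a $B$-bit network and input, every $z_{\ell,i}$ with $\ell\le L$ and every
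entry of every $v_p$ lies in $\gamma\Z$. Moreover $\|v_p\|_\infty\le1/\gamma$.

\begin{defi}[Nondegenerate networks]\label{nondeg}
Let $H=(2P+2)^P$. A network is \emph{nondegenerate} if
$\sum_{p\ne\varnothing}c_pv_p\ne0$ for every nonzero integer vector
$(c_p)_{p\ne\varnothing}$ with $\|c\|_\infty\le H$.
\end{defi}

\section{Distribution-Free Learning of DNNs from Values and Gradients}

\subsection{Consequences and outline of Theorem \ref{deep}}

We first describe two families to which Theorem \ref{deep} applies.

\begin{prop}\label{generic}
(i) A one-hidden-layer network is nondegenerate if its output weights are
nonzero and the vectors $\beta_{1,i}$ are linearly independent.

(ii) Suppose that the parameters of a network are independent, and each is
uniformly distributed on a set of at least $(L+1)(2H+1)^P/\delta$ numbers. Then
the network is nondegenerate with probability at least $1-\delta$.
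\end{prop}

In part (ii) one may start from any network and append
$O(P^2\log P+\log(1/\delta))$ random binary digits to each parameter. The
resulting event concerns only the network, so the input distribution in the next
corollary may depend on these digits.

\begin{cor}\label{pac}
Let $\phi$ be as in Theorem \ref{deep}, and let $x$ have any distribution on
$B$-bit inputs. From independent samples of $(x,\phi(x),\nabla\phi(x))$, one can
compute in time $\poly(d,B,P,1/\varepsilon,\log(1/\delta))$ a ReLU network
$\psi$ such that, with probability at least $1-\delta$,
\[\Pr_x\bigl[x\text{ is live and }
(\psi(x),\nabla\psi(x))\ne(\phi(x),\nabla\phi(x))\bigr]\le\varepsilon.\]
\end{cor}

Both statements are proved in Appendix \ref{appA}. The proof of Theorem
\ref{deep}, given in Section \ref{proofs}, has four steps.

\textbf{(i)}: By \eqref{expand}, a label is a fixed unknown linear image of the
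Boolean vector $t(x)$. Nondegeneracy lets us compute the linear relations among
the vectors $t(x)$ from their labels. We therefore know these vectors up to an
unknown change of basis.

\textbf{(ii)}: Positive semidefiniteness does not depend on the basis. This
gives a computable convex set whose points satisfy $0\le t_p\le t_{p'}$,
although we cannot write down any of these inequalities. The set contains the
activation of the current input in all but $P^2$ of the mistaken rounds.

\textbf{(iii)}: There is a skew-symmetric bilinear form, affine in $x$, under
which the true activation strictly beats every other point satisfying those
inequalities. The form compares two candidates at the first layer in which one
of them is wrong.

\textbf{(iv)}: We keep a guess for this form and predict with an equilibrium of
the zero-sum game that it defines. Each further mistake yields a hyperplane
separating the guess from the true form, so the ellipsoid method bounds the
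number of mistakes.

Several ingredients have antecedents. Step (i) is the orthogonal lattice
technique of Nguyen and Stern \cite{ns} for hidden subset sums; lattice
reduction was applied to noiseless single neurons in \cite{szb}. When the hidden
Boolean vectors are random, Coron and Gini \cite{cg} go on to recover them from
their quadratic equations. We cannot assume such randomness, and step (ii)
avoids the recovery. The set in step (ii) is a sampled version \cite{cp} of the
first theta body \cite{gpt}. Equilibria of skew-symmetric comparisons are used
in \cite{dudik}, and the use of the ellipsoid method as an online learner goes
back to \cite{mt}. The comparison form of step (iii), and the combination of
these tools into a learner, appear to be new.

\subsection{Jacobians and higher-order derivatives}

The proof uses the labels only through the fact that they have the form
\eqref{expand}, with vectors $v_p$ of bounded bit length. It therefore also
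covers the following two settings. In both, the $v_p$ are linearly independent,
so no random digits are needed.

First, consider a vector-valued network with two hidden layers, labelled by its
value and Jacobian. Then $v_{(i,j)}=(W_2)_{j,i}\,a_j\otimes\beta_{1,i}$ and
$v_{(j)}=a_j\otimes\beta_{2,j}$, where $a_j$ is column $j$ of $W_3$. These
vectors are independent if $W_1$ has full row rank, $W_3$ has full column rank,
and the entries of $W_2$ and $b_2$ are nonzero.

Second, consider one hidden layer with activation $\sigma^k$ for a fixed $k$,
labelled by all derivatives of order at most $k$. The label determines the local
polynomial of the network, and $v_{(i)}$ is the coefficient vector of
$a_i(w_i\cdot x+b_i)^k$. Linear independence of these vectors allows widths up
to $\binom{d+k}{k}$.

\section{Hardness without Derivatives and Necessity of the Assumptions}

We use the decisional Learning with Errors (LWE) assumption with polynomial
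modulus. By \cite{regev}, it follows from the worst-case quantum hardness of
approximating lattice problems within polynomial factors.

\begin{assum}[LWE]\label{lwe}
There are a polynomially bounded modulus $q=q(n)>4$ and a distribution of errors
$e$ on $\Z\cap[-q/8,q/8]$ with the following property. For a uniformly random
secret $\mathsf s\in\Z_q^n$ and independent uniform vectors
$\mathsf a\in\Z_q^n$, no polynomial-time algorithm distinguishes samples
$(\mathsf a,\mathsf a\cdot\mathsf s+e\bmod q)$ from uniform samples with
constant advantage.
\end{assum}

Say that a class is \emph{hard} if no polynomial-time algorithm returns, for
every $\phi$ in the class and every input distribution, with probability at
least $2/3$, a polynomial-time computable $h$ with
$\Pr_x[|h(x)-\phi(x)|>1/4]\le1/10$.

\begin{thm}\label{hard}
Under Assumption \ref{lwe}, the following classes are hard, even when the width,
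the bit length, and the magnitudes of all parameters and inputs are polynomial
in $d$.

(i) One-hidden-layer networks whose weight vectors are orthogonal and have a
common length of at least $1$, when only values are observed.

(ii) Arbitrary one-hidden-layer networks, when values and gradients are observed
and every observed gradient is nonzero.

(iii) Nondegenerate networks with two hidden layers, when values and gradients
are observed and inputs need not be live.
\end{thm}

The networks in part (i) satisfy the hypotheses of both Theorem \ref{deep} and
Theorem \ref{noisy}. The difference between the easy and the hard problem is
therefore exactly the presence of the gradient. The proof, in Appendix
\ref{appB}, follows the cryptographic method of \cite{kv,ks}. The construction
in part (iii) uses the same mechanism as the smoothed hardness results of
Daniely, Srebro and Vardi \cite{dsv}: inactive neurons hide the perturbation of
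the weights.

\section{Proofs of Theorems \ref{deep} and \ref{noisy}}\label{proofs}

We rely on three standard algorithmic facts.

\begin{lem}[\cite{lll}; {\cite[Chapter 5]{gls}}]\label{LLL}
Given a rational matrix with $m$ columns, one can decide in polynomial time
whether its kernel contains a nonzero integer vector. If it does, one can find
such a vector that is at most $2^{(m-1)/2}$ times as long as the shortest one.
\end{lem}

\begin{lem}[{\cite[Section 4.3]{gls}}]\label{convex}
Let $K\subset\R^m$ be a compact convex set with a membership test. Suppose that
$K$ lies in the ball of radius $R$ about the origin and contains a given ball of
radius $1/R$. Let $f:\R^m\to\R$ be convex, $R$-Lipschitz on the ball of radius
$2R$, and computable to any requested accuracy. Then a point of $K$ minimizing
$f$ up to an error $\eta$ can be found with $\poly(m,\log R,\log(1/\eta))$ bit
operations, tests and evaluations.
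\end{lem}

\begin{lem}[Ellipsoid method, {\cite[Section 3.2]{gls}}]\label{ellipsoid}
Given $D$ and $R\ge2$, there is a polynomial-time procedure that proposes
rational points $M\in\R^D$ of bit length $\poly(D,\log R)$, and receives a
nonzero rational vector $\xi$ after each proposal. Suppose that some $M^*$ with
$\|M^*\|\le R$ satisfies $\langle M^*-M,\xi\rangle\ge\|\xi\|/R$ at every step.
Then there are at most $\poly(D,\log R)$ steps.
\end{lem}

The next three lemmas carry out steps (i)--(iii). In them, $\phi$ is a
nondegenerate $B$-bit network, inputs are $B$-bit, and $t^j=t(x^j)$,
$y^j=y(x^j)$.

\begin{lem}\label{relations}
Suppose that $t^1,\dots,t^\rho$ are linearly independent. From the labels
$y^0,y^1,\dots,y^\rho$, one can decide in time $\poly(d,B,P)$ whether $t^0$ lies
in the span of $t^1,\dots,t^\rho$, and if so compute its coefficients.
\end{lem}

\begin{proof}
We have $\rho\le P$. Consider the lattice
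\[\Lambda=\Bigl\{\kappa\in\Z^{\rho+1}:\ \sum_{j=0}^\rho\kappa_j=0,\quad
\sum_{j=0}^\rho\kappa_jy^j=0\Bigr\}.\]
By \eqref{expand} and $t_\varnothing=1$, it contains every integer relation
among $t^0,\dots,t^\rho$. If $t^0$ lies in the span, Cramer's rule gives a
nonzero relation whose entries are $\rho\times\rho$ minors of a $0/1$ matrix. By
Hadamard's inequality, its length is at most $(P+1)^{(P+1)/2}$. Lemma \ref{LLL}
then returns a nonzero $\kappa\in\Lambda$ with
$\|\kappa\|\le H_0:=(2P+2)^{(P+1)/2}$.

Conversely, let $\kappa\in\Lambda$ be nonzero with $\|\kappa\|\le H_0$, and put
$c=\sum_j\kappa_jt^j$. Then $c_\varnothing=0$, $\sum_pc_pv_p=0$, and
$\|c\|_\infty\le\sqrt{P+1}\,H_0\le H$. Nondegeneracy forces $c=0$. Independence
gives $\kappa_0\ne0$, so $t^0=-\sum_{j\ge1}(\kappa_j/\kappa_0)t^j$. It therefore
suffices to check whether Lemma \ref{LLL} returns a vector of length at most
$H_0$.
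\end{proof}

Apply Lemma \ref{relations} successively to a list of labelled inputs. This
selects a basis among their activations and yields known rational vectors $u^j$
with $t^j=Uu^j$, where $U$ is an unknown injective matrix. Hence
\begin{equation}\label{basis}
\sum_j\lambda_j\,t^j(t^j)^\T=U\Bigl(\sum_j\lambda_j\,u^j(u^j)^\T\Bigr)U^\T .
\end{equation}
The left side vanishes, or is positive semidefinite, exactly when the matrix in
parentheses does or is. So we can compute all linear relations among the
matrices $t^j(t^j)^\T$, and test any rational combination of them for positive
semidefiniteness.

Now let $x^1,\dots,x^r$ be inputs for which these matrices are linearly
independent. Then $r\le P^2$. Define
\begin{gather*}
\cS=\Bigl\{\lambda\in\R^r:\ \sum_j\lambda_j=1,\ \ \sum_j\lambda_j\,t^j(t^j)^\T\succeq0\Bigr\},
\qquad t[\lambda]=\sum_j\lambda_jt^j,\\
\cT=\bigl\{\tau\in\R^{\cP}:\ \tau_\varnothing=1,\ \ 0\le\tau_p\le\tau_{p'}
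\text{ for all }p=(i,p')\bigr\}.
\end{gather*}
The coefficients $\lambda_j$ may be negative. This is what allows $\cS$ to
represent activations that have not been observed.

\begin{lem}\label{hull}
(i) If $\lambda\in\cS$, then $t[\lambda]\in\cT$.

(ii) The set $\cS$ contains the standard simplex and lies in
$[-r^{r/2},r^{r/2}]^r$.

(iii) If $t(x)t(x)^\T=\sum_j\lambda^*_j\,t^j(t^j)^\T$, then $\lambda^*\in\cS$
and $t[\lambda^*]=t(x)$.
\end{lem}

\begin{proof}
Let $\lambda\in\cS$ and $Y=\sum_j\lambda_jt^j(t^j)^\T$. If a vector $c$
satisfies $c\cdot t^j\in\{0,1\}$ for every $j$, then
\[c\cdot t[\lambda]=\sum_j\lambda_j(c\cdot t^j)^2=c^\T Yc\ge0.\]
Both $t_p$ and $t_{p'}-t_p$ take values in $\{0,1\}$ on activations. Together
with $t[\lambda]_\varnothing=\sum_j\lambda_j=1$, this proves (i).

The simplex is contained in $\cS$ by definition. By (i), the diagonal entries
$Y_{pp}=t[\lambda]_p$ lie in $[0,1]$, so all entries of $Y$ lie in $[-1,1]$. By
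independence, some $r$ entries of $Y$ determine $\lambda$ through an invertible
$0/1$ matrix. Cramer's rule and Hadamard's inequality give (ii).

For (iii), the matrix $t(x)t(x)^\T$ is positive semidefinite. Comparing the rows
indexed by $\varnothing$ gives $t(x)=t[\lambda^*]$, and in particular
$\sum_j\lambda_j^*=1$.
\end{proof}

The next lemma is where the depth of the network is handled.

\begin{lem}\label{compare}
There are skew-symmetric matrices $C_0,\dots,C_d\in\R^{\cP\times\cP}$, with
entries of magnitude at most $2^{\poly(d,B,P)}$, such that
$C(x)=\sum_{a=0}^d\bar x_aC_a$ satisfies
\begin{equation}\label{wins}
t(x)^\T C(x)\,\tau\ \ge\ \|\tau-t(x)\|_\infty
\end{equation}
for every live input $x$ and every $\tau\in\cT$.
\end{lem}

\begin{proof}
For $p=(i,p')\in\cP_\ell$, define by induction on $\ell=1,\dots,L$
\begin{equation}\label{Zrec}
Z_p(\tau)=\tau_p\,\beta_{\ell,i}\cdot\bar x
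+\sum_{j\in[N_{\ell-1}]}(W_\ell)_{i,j}\,Z_{(j,p)}(\tau),
\end{equation}
where the sum is omitted for $\ell=1$. This expression is linear in $\tau$ and
affine in $x$. Put
\begin{gather*}
F_\ell(\tau)=\sum_{p\in\cP_\ell}\Bigl(Z_p(\tau)-\frac\gamma2\tau_p\Bigr),\qquad
n_\ell(\tau)=\sum_{p'\in\cP_{\ell+1}}\tau_{p'},\\
G_\ell(\tilde\tau,\tau)=F_\ell(\tilde\tau)\,n_\ell(\tau)-F_\ell(\tau)\,n_\ell(\tilde\tau).
\end{gather*}
Each $G_\ell$ is a skew-symmetric bilinear form that is affine in $x$. For
$\tau\in[0,1]^{\cP}$ and $x\in[-2^B,2^B]^d$, \eqref{Zrec} gives
$|Z_p(\tau)|\le2^B((N+d+1)2^B)^L$. So on this range all $|G_\ell|$ are bounded
by a number $\Gamma\ge1$ with $\log\Gamma=O(L(B+\log(N+d)))$. Let
$K=4L\Gamma/\gamma$, and let $C(x)$ be the matrix of the form
\[\frac4\gamma\sum_{\ell=1}^LK^{L-\ell}G_\ell .\]
Evaluating at coordinate vectors shows that the entries of the $C_a$ have the
stated size.

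Fix a live $x$ and write $t=t(x)$. Every $\tau\in\cT$ is the average, over
$\theta\in(0,1]$, of the $0/1$ vectors $(1[\tau_p\ge\theta])_p$, and these lie
in $\cT$. The left side of \eqref{wins} is linear in $\tau$ and the right side
is convex. It therefore suffices to consider $0/1$ vectors $\tau\in\cT$. If
$\tau=t$, both sides vanish. Assume that $\tau\ne t$, so that the right side
equals $1$.

Call $p=(i,p')\in\cP_\ell$ \emph{wrong} if $\tau_p\ne s_{\ell,i}\tau_{p'}$. A
wrong path exists, since otherwise $\tau$ would satisfy the recursion defining
$t$. Let $k$ be the smallest index for which $\cP_k$ contains a wrong path. We
claim that
\begin{equation}\label{Ztrue}
Z_p(\tau)=\tau_p\,z_{\ell,i}\qquad\text{for }p=(i,p')\in\cP_\ell,\quad\ell\le k.
\end{equation}
This is immediate for $\ell=1$. For $1<\ell\le k$, no path $(j,p)$ is wrong, so
by induction
\[Z_{(j,p)}(\tau)=\tau_p\,s_{\ell-1,j}\,z_{\ell-1,j}=\tau_p\,\sigma(z_{\ell-1,j}).\]
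Substituting in \eqref{Zrec} proves \eqref{Ztrue}. The same argument gives
$Z_p(t)=t_pz_{\ell,i}$ at every level.

Write $\zeta_{\ell,i}=z_{\ell,i}-\gamma/2$. Then
$F_\ell(t)=n_\ell(t)\sum_is_{\ell,i}\zeta_{\ell,i}$, and \eqref{Ztrue} yields
\begin{equation}\label{Gformula}
G_\ell(t,\tau)=n_\ell(t)\sum_{p=(i,p')\in\cP_\ell}
\bigl(s_{\ell,i}\tau_{p'}-\tau_p\bigr)\,\zeta_{\ell,i}\qquad(\ell\le k).
\end{equation}
Only wrong paths contribute to this sum, so $G_\ell(t,\tau)=0$ for $\ell<k$.

If $p=(i,p')\in\cP_k$ is wrong, then $\tau_{p'}=1$, because $\tau_{p'}=0$ would
force $\tau_p=0$. Thus $\tau_p=1-s_{k,i}$, and the term of $p$ in
\eqref{Gformula} is $(2s_{k,i}-1)\zeta_{k,i}$. This is at least $\gamma/2$,
since $z_{k,i}\in\gamma\Z$. Also $n_k(t)\ge1$, because each of the layers
$k+1,\dots,L$ has an active neuron. Hence $G_k(t,\tau)\ge\gamma/2$, and
\[t^\T C(x)\tau\ \ge\ \frac4\gamma K^{L-k}\Bigl(\frac\gamma2-\frac{L\Gamma}{K}\Bigr)\ \ge\ 1.\qedhere\]
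\end{proof}

\begin{proof}[Proof of Theorem \ref{deep}]
The algorithm stores labelled inputs $x^1,\dots,x^r$ whose matrices
$t^j(t^j)^\T$ are linearly independent. While the list is empty it predicts
zero, and it stores the input of its first mistake. A \emph{phase} is a period
during which the list is fixed and nonempty. In each phase the algorithm runs a
new copy of the procedure of Lemma \ref{ellipsoid} in dimension $(d+1)r^2$. For
its current proposal $M$, put
\[g_M(x;\mu,\lambda)=\sum_{a=0}^d\sum_{j,k=1}^rM_{ajk}\,\bar x_a\,(\mu_j\lambda_k-\lambda_j\mu_k).\]

\emph{Prediction.} On input $x$, compute $\hat\lambda\in\cS$ such that
\begin{equation}\label{equil}
g_M(x;\mu,\hat\lambda)\le1\qquad\text{for all }\mu\in\cS.
\end{equation}
Predict the vector $\sum_j\hat\lambda_jy^j$, with each entry rounded to the
nearest multiple of $\gamma$.

Such a $\hat\lambda$ exists and can be found in polynomial time. Indeed, the
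minimax theorem and the identity $g_M(x;\mu,\mu)=0$ give
\[\min_{\lambda\in\cS}\max_{\mu\in\cS}g_M(x;\mu,\lambda)
=\max_{\mu\in\cS}\min_{\lambda\in\cS}g_M(x;\mu,\lambda)\le0.\]
Membership in $\cS$ can be tested by \eqref{basis}. By Lemma \ref{hull}(ii), the
set $\cS$ has the inner and outer balls required in Lemma \ref{convex}, within
the hyperplane $\sum_j\lambda_j=1$. One application of that lemma evaluates the
convex function $\lambda\mapsto\max_{\mu\in\cS}g_M(x;\mu,\lambda)$ to any
accuracy. A second application minimizes it up to an error of $1$.

\emph{Update.} The state changes only after a mistake, which the algorithm can
recognize from the label. It then uses \eqref{basis} to test whether
$t(x)t(x)^\T$ lies in the span of the stored matrices. If not, it adds $x$ to
the list and starts a new phase. If so, it computes the coefficients $\lambda^*$
and passes to the ellipsoid procedure the vector
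\[\xi_{ajk}=\bar x_a\,(\lambda^*_j\hat\lambda_k-\hat\lambda_j\lambda^*_k).\]

\emph{Number of mistakes.} There are at most $P^2$ phases. Fix one, and define
\[M^*_{ajk}=\frac{2P}{\gamma^2}\,(t^j)^\T C_a\,t^k,\qquad\text{so that}\qquad
g_{M^*}(x;\mu,\lambda)=\frac{4P}{\gamma^2}\,t[\mu]^\T C(x)\,t[\lambda].\]
Consider a mistake that does not end the phase. The entries of $y(x)$ lie in
$\gamma\Z$, and the rounded prediction is wrong. By \eqref{expand},
\[\frac\gamma2\le\Bigl\|\sum_p\bigl(t[\hat\lambda]_p-t_p(x)\bigr)v_p\Bigr\|_\infty
\le\frac P\gamma\,\|t[\hat\lambda]-t(x)\|_\infty .\]
By Lemma \ref{hull}, we have $t[\hat\lambda]\in\cT$, $\lambda^*\in\cS$ and
$t[\lambda^*]=t(x)$. Lemma \ref{compare} therefore gives
$g_{M^*}(x;\lambda^*,\hat\lambda)\ge2$, whereas \eqref{equil} gives
$g_M(x;\lambda^*,\hat\lambda)\le1$. Subtracting,
\[\langle M^*-M,\xi\rangle\ge1.\]
By Lemmas \ref{hull}(ii) and \ref{compare}, both $\|M^*\|$ and $\|\xi\|$ are at
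most a number $R=2^{\poly(d,B,P)}$ that is known in advance. Lemma
\ref{ellipsoid} now bounds the number of mistakes in the phase by
$\poly(d,B,P)$. All numbers that are stored or computed have polynomial bit
length, so each round takes time $\poly(d,B,P)$.
\end{proof}

For noisy labels we replace the exact linear relations by estimated fourth
moments. We also replace the comparison form by a decomposition of $\phi$ as a
difference of convex functions, which needs no margin around the kinks.

\begin{proof}[Proof of Theorem \ref{noisy}]
Write $\bar w_i=(b_i,w_i)$, $z_i=\bar w_i\cdot\bar x$, $s_i=1[z_i>0]$ and
$e_0=(1,0,\dots,0)$. Then $y=ce_0+\sum_ia_is_i\bar w_i$. By the bound on the
singular values, there are vectors $u_i$ with $\|u_i\|\le R$,
$u_i\cdot e_0=0$ and $u_i\cdot\bar w_j=1[i=j]$. Thus $u_i\cdot y=a_is_i$, and
every clean label is a zero of the polynomials
\begin{equation}\label{vanish}
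q_i(y)=(u_i\cdot y)(u_i\cdot y-a_i),\qquad
e(y)=y-ce_0-\sum_i(u_i\cdot y)\,\bar w_i .
\end{equation}
Let $Y=(1,y)(1,y)^\T$. Each $q_i(y)$, and each coordinate of $e(y)$, equals
$\langle Q,Y\rangle$ for a symmetric matrix $Q$. Put
$A^*=-\sum_{i:a_i<0}\bar w_iu_i^\T$. Fix a polynomial $V=V(d,R)\ge2(d+2)$ that
bounds $\|\bar x\|$, $\tr Y$, $|z_i|$, $\|A^*\|$ and the norms of all these
matrices $Q$. Let $D=(d+2)^2$ and assume $\varepsilon\le1$. Put
\[\alpha=\frac\varepsilon D,\qquad\eta=\frac{\varepsilon}{dV},\qquad
\theta=\frac{\alpha\eta^4}{12V^5}.\]

\emph{Moments.} The noisy labels give $\hat y=y+\omega$, where, conditionally on
$x$, the vector $\omega$ is centered Gaussian with a known covariance. Let
$\omega'$ be a conditionally independent copy of $\omega$. All moments of
$\omega+\mathrm i\omega'$ of positive order vanish. So for a monomial $f$ of
degree at most four, the explicit polynomial
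$\E_{\omega'}f(\hat y+\mathrm i\omega')$ is an unbiased estimator of $f(y)$. Its
variance is $\poly(d,R)$. Let $\Sigma=\E[Y\otimes Y]$, viewed as an operator on
symmetric matrices. By Chebyshev's inequality, polynomially many samples give,
with probability at least $1-\delta/2$, a self-adjoint estimate within $\theta$
of $\Sigma$ in operator norm. Adding $2\theta I$ to it gives an operator $S$
with
\[\Sigma+\theta I\preceq S\preceq\Sigma+3\theta I .\]

\emph{Hypotheses.} Let $\cX$ be the set of positive semidefinite matrices of
size $d+2$ with top left entry $1$ and trace at most $V$. For $X\in\cX$, write
its first column as $(1,m(X))$. The lower right block of $X$ dominates
$m(X)m(X)^\T$, and in particular $\|m(X)\|\le V$. For a square matrix $A$ of
size $d+1$ with $\|A\|\le2V$, define
\begin{gather*}
\pen(X)=\alpha\langle X,S^{-1}X\rangle,\qquad
h_A(x)=\max_{X\in\cX}\bigl[\bar x^\T A\,m(X)-\pen(X)\bigr],\\
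\Delta_A(x)=h_A(x)-\bar x^\T A\,y(x).
\end{gather*}
The function $h_A$ can be computed to any accuracy by Lemma \ref{convex}. We
have $|\bar x^\T A\,m(X)|\le2V^3$ and
$\E\pen(Y)=\alpha\tr(S^{-1}\Sigma)\le\varepsilon$. Hence $|h_A|\le2V^3+1$. Also,
$h_A(x)$ is convex and $V^2$-Lipschitz in $A$.

Taking $X=Y$ shows that $\Delta_A\ge-\pen(Y)$, so
$|\Delta_A|\le\Delta_A+2\pen(Y)$. Since $\phi=\bar x\cdot y$, we have
$h_{I+A}-h_A-\phi=\Delta_{I+A}-\Delta_A$. Therefore, for $\|A\|\le V$,
\begin{equation}\label{surrogate}
\E\,|h_{I+A}-h_A-\phi|\le\cR(A)+4\varepsilon,\qquad\text{where }\ \cR(A)=\E[\Delta_{I+A}+\Delta_A].
\end{equation}

\emph{The risk of $A^*$.} We claim that $\Delta_A(x)\le3\varepsilon$ for
$A\in\{A^*,I+A^*\}$ and every $x$. If $\pen(X)>4V^3$, the expression maximized
in $h_A$ is less than $-2V^3\le\bar x^\T Ay$. So consider $X$ with
$\pen(X)\le4V^3$, and put $m=m(X)$. Each matrix $Q$ from \eqref{vanish}
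satisfies $\Sigma Q=0$. By the Cauchy--Schwarz inequality,
\[\langle Q,X\rangle^2\le\langle Q,SQ\rangle\,\langle X,S^{-1}X\rangle
\le3\theta V^2\cdot\frac{4V^3}\alpha=\eta^4 .\]
Since $e$ is affine, this gives $\|e(m)\|_\infty\le\eta^2$. Since the lower
right block of $X$ dominates $mm^\T$, it also gives $q_i(m)\le\eta^2$. Hence
$u_i\cdot m$ is within $\eta$ of the segment joining $0$ and $a_i$. On that
segment, the linear function $g\mapsto\operatorname{sign}(a_i)z_ig$ is maximized
at $g=a_is_i=u_i\cdot y$. Now
\[\bar x^\T A^*m=-\sum_{a_i<0}z_i\,(u_i\cdot m),\qquad
\bar x^\T(I+A^*)m=c+\sum_{a_i\ge0}z_i\,(u_i\cdot m)+\bar x\cdot e(m).\]
Each of these exceeds its value at $m=y$ by at most
$NV\eta+(d+1)V\eta^2\le3\varepsilon$. This proves the claim, and so
$\cR(A^*)\le6\varepsilon$.

\emph{Training.} On fresh samples, minimize over $\|A\|\le V$ the average of
\[h_{I+A}(x)+h_A(x)-\bar x^\T(I+2A)\,\hat y .\]
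This is a convex function of $A$ with expectation $\cR(A)$. Its first two terms
are bounded and Lipschitz in $A$, so Hoeffding's inequality on a net of the ball
controls them uniformly. The last term is controlled uniformly once the average
of $\bar x\hat y^\T$ is close to its mean. Hence polynomially many samples make
the average uniformly $\varepsilon$-close to $\cR$, with probability at least
$1-\delta/2$.

Lemma \ref{convex} gives an $\varepsilon$-minimizer $\hat A$, and then
$\cR(\hat A)\le9\varepsilon$. By \eqref{surrogate}, the function
$h=h_{I+\hat A}-h_{\hat A}$ satisfies $\E|h-\phi|\le13\varepsilon$. Since
$|h-\phi|\le7V^3$, replacing $\varepsilon$ by $\varepsilon/(91V^3)$ completes
the proof.
\end{proof}

\section{Conclusions and Discussions}

The capacity bounds of \cite{yyx} show that derivatives add little to the
statistical cost of learning a network. We have shown that they can remove the
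computational obstacle. Nondegenerate ReLU networks of any fixed depth are
learnable in polynomial time on their live inputs, under every distribution,
whereas under LWE values alone do not suffice even for one hidden layer with
orthogonal weights.

The results have limitations. The algorithms use convex programming and lattice
reduction, their running times are polynomials of high degree, and their
hypotheses are larger than the target. We prove nothing about gradient descent
on the Sobolev loss. For general deep networks we need exact labels, and
Proposition \ref{generic}(ii) needs many random digits. Our separation from
learning with values is proved for networks with orthogonal weights, and we do
not claim it for randomly perturbed ones. Two questions remain open: whether the
factor $(N+1)^L$ can be made polynomial in the depth, and whether Theorem
\ref{noisy} extends to networks that are wider than their input dimension under
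a natural conditioning assumption.

\section{Supplementary Material}

\subsection{Proofs of Proposition \ref{generic} and Corollary \ref{pac}}\label{appA}

\begin{proof}[Proof of Proposition \ref{generic}]
In part (i), the vectors $v_{(i)}=(W_2)_{1,i}\,\beta_{1,i}$ are linearly
independent.

For part (ii), the first coordinate of $v_p$ is a monomial of degree at most
$L+1$ in the parameters, and distinct paths give distinct monomials. So for a
fixed $c\ne0$, the first coordinate of $\sum_{p\ne\varnothing}c_pv_p$ is a
nonzero polynomial of degree at most $L+1$. By the Schwartz--Zippel lemma, it
vanishes with probability at most $\delta(2H+1)^{-P}$. There are at most
$(2H+1)^P$ choices of $c$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pac}]
Let $m$ be the mistake bound of Theorem \ref{deep}. Run the algorithm on the
samples, and stop when $\lceil\varepsilon^{-1}\ln((m+1)/\delta)\rceil$
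consecutive rounds pass without a mistake. The state changes only at mistakes,
so at most $m+1$ prediction rules occur. A rule whose probability of a mistake
exceeds $\varepsilon$ survives that many rounds with probability at most
$\delta/(m+1)$. Hence the final rule $x\mapsto\hat y(x)$ has the required
accuracy with probability at least $1-\delta$.

It remains to express this rule as a network. The rule runs in polynomial time,
so it can be compiled into a Boolean circuit of polynomial size that maps the
digits of $x$ to those of $\hat y(x)$. After an affine change, each coordinate
of a $B$-bit input is an integer in $[0,2^{2B+2})$. Let $\varrho$ be the ramp
that rises from $0$ to $1$ on $[-1/8,1/8]$, which is a difference of two ReLUs.
If $u$ is within $1/4$ of an integer in $[0,2^{j+1})$, then
$\varrho(u-2^j+1/2)$ is the leading digit of that integer. Subtracting $2^j$
times this digit and repeating extracts all the digits, by functions that are
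constant near each $B$-bit input.

Each Boolean gate can be computed exactly by a constant number of ReLUs.
Finally, for $\chi\in\{0,1\}$ and $|u|<K:=2^{B+1}$,
\[\chi u=\sigma(u+2K\chi-K)-K\chi.\]
We can therefore multiply the digits of $\hat y$ by the coordinates of the input
and sum them with the appropriate signed powers of two. The result is a ReLU
network $\psi$ of polynomial size that agrees with the affine function
$x'\mapsto\hat y(x)\cdot(1,x')$ near every $B$-bit input $x$.
\end{proof}

\subsection{Proof of Theorem \ref{hard}}\label{appB}

\begin{proof}
Given a sample $(\mathsf a,\mathsf b)$ as in Assumption \ref{lwe}, draw a
uniform bit $\chi$ and put
\[x=\bigl(\mathsf b+\chi\lfloor q/2\rfloor\bmod q,\ \mathsf a\bigr)\in\{0,\dots,q-1\}^{n+1}.\]
If the sample is uniform, then $\chi$ is independent of $x$. Suppose instead
that it is an LWE sample. Put $w=(1,-\mathsf s)$ and $z=w\cdot x$, which is an
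integer with $|z|\le J:=(n+1)q^2$. Then $\chi=f(z)$, where
\[f(z)=1[\operatorname{dist}(z,q\Z)>q/4].\]

In each case below we give a network in the stated class whose labels can be
computed from $(x,\chi)$ without knowing $\mathsf s$. Moreover, $x$ together
with any approximation of the value within $1/4$ determines $\chi$. A learner
trained on these labels would then predict $\chi$ on a new LWE sample with
probability at least $0.59$. On uniform samples the probability is exactly
$1/2$. This contradicts Assumption \ref{lwe}.

(i) Piecewise linear interpolation at the integers of $[-J,J]$ gives
\[f(z)=f(-J)+\sum_ja_j\,\sigma(z-j),\]
with at most $2J$ terms and nonzero integers $|a_j|\le2$. Take a
Sylvester--Hadamard matrix of order between $2J$ and $4J$, whose first column
consists of ones, and assign a distinct row $\mathsf h_j$ to each term. Give
neuron $j$ the weight vector $\mathsf h_j\otimes w$, and present the input as
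$(1,0,\dots,0)\otimes x$. The weight vectors are orthogonal and have a common
length of at least $1$. The value of the network is $f(z)=\chi$.

(ii) Use the network
\[\sigma(x_1+1)+f(-J)+\sum_{j=-J}^{J-1}\frac{f(j+1)-f(j)}2
\Bigl[\sigma\bigl(4(z-j)-1\bigr)-\sigma\bigl(4(z-j)-3\bigr)\Bigr].\]
Each bracket is constant near every integer $z$. So the value is $x_1+1+\chi$,
and the gradient is $(1,0,\dots,0)$.

(iii) Present the input as $(x,x\otimes x)$. Each $(z-j)^2$ is an affine
function of this input. Consider the network
\[4\,\sigma\Bigl(\frac14-\sum_{|j|\le J,\ f(j)=0}\sigma\Bigl(\frac12-(z-j)^2\Bigr)\Bigr).\]
If $\chi=1$, every neuron of the first layer is inactive. If $\chi=0$, the only
neuron of the second layer is inactive. All hidden preactivations have magnitude
at least $1/4$.

Perturb every parameter by at most $2^{-n}$, as in Proposition
\ref{generic}(ii) with $\delta=1/100$. This takes polynomially many digits, and
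the resulting network is nondegenerate with probability at least $0.99$. For
large $n$, no activation changes on any of the inputs above. The gradient is
therefore zero on all of them. The value is $W_3b_2+b_3=1+o(1)$ when $\chi=1$,
and $b_3=o(1)$ when $\chi=0$. The three parameters $W_3,b_2,b_3$ do not depend
on $\mathsf s$, so the reduction can draw them itself and produce the labels
exactly.
\end{proof}

\end{document}
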